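# Sharp convergence rates for kernel-based quadrature rules in misspecified settings

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel quadrature rule is designed for a reproducing kernel Hilbert space (RKHS), but is often applied to less smooth integrands. Kanagawa, Sriperumbudur and Fukumizu (2016) bounded the resulting error for rules with random points, in terms of the worst case error and the size of the weights. We improve their exponent for RKHSs with a localized basis, and prove that the new exponent is optimal in Sobolev and Korobov spaces. The faster rate holds in probability under their hypotheses on the rule, and in expectation under a second-moment hypothesis that cannot be omitted. We also find the exact range of misspecification in which no condition on the weights is needed. For nonnegative weights in Korobov spaces, we remove both the randomness and the size condition: a rule of optimal order has optimal worst case order, including the logarithm, for every lower smoothness above $1/2$.

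## 1 Introduction

Many statistical computations require the integral $Pf=\int f\,dP$ of a function that is expensive to evaluate. A quadrature rule replaces it by
$$P_nf=\sum_{i=1}^n w_if(X_i).$$
Kernel quadratures choose the weights and points so that the error is uniformly small on the unit ball of an RKHS $\mathcal H$. The choice of $\mathcal H$ is a guess about the smoothness of $f$, and the guess may be too optimistic.

Kanagawa, Sriperumbudur and Fukumizu [1, Theorem 1] gave a guarantee for this situation that does not depend on how the rule is constructed. Suppose that the points are random, the worst case error is $O(n^{-b})$ on average, and $\sum_iw_i^2$ is $O(n^{-2c})$ on average. For $f$ in the power space $\mathcal H^\theta$, $0<\theta\le1$, they proved
$$\mathbb E|P_nf-Pf|=O(n^{-\gamma_0}),\qquad \gamma_0:=\theta b-(1/2-c)(1-\theta).\tag{1}$$

Their proof approximates $f$ by an element of $\mathcal H$ chosen independently of the points. However, a rule sees only $n$ values of $f$. Fine details of $f$ that lie away from the points can be discarded, however large the weights are. We show that this observation leads to the exact rate.

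**Contributions.**

- In Section 4, we replace $\gamma_0$ by
$$\gamma:=\gamma_0+\min\Big\{1-\theta,\ \frac{\theta}{2a-1}\Big\}\Big(b+\frac12-c-a\Big)_+ .\tag{2}$$
Here $a$ measures the localization of a basis of $\mathcal H$. It is $r/d$ for a Sobolev space of order $r$ in dimension $d$, and $r$ for a Korobov space. The value $a=\infty$ is always allowed and recovers (1).
- We prove that (2) is optimal in Sobolev and Korobov spaces. The condition on the weights can be dropped exactly when $\theta\ge1-1/(2a)$.
- In Section 5, we bound the worst case error in a rougher Korobov space for arbitrary deterministic points. For nonnegative weights the rate is $n^{-\theta b}$, times a logarithmic factor whose power cannot in general be lowered.
- We also improve the exponents for deterministic rules in Sobolev spaces obtained in [1] and its sequel [2].

Section 2 fixes the spaces and Section 3 the setting. Sections 4 and 5 state the results, which are proved in the appendices.

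**Related work.** The closest results are those of [1, 2], and our upper bounds in Theorems 1 and 4 refine their three-term error decomposition. For deterministic points, [2] obtains the exponent $\gamma_0$ from a bound on $\sum_i|w_i|$, and another exponent from a bound on the separation of the points. Later rates for Bayesian quadrature with rough integrands also rely on separation [3, 4].

Brandolini et al. [5] proved that, in isotropic Sobolev spaces on compact manifolds, the accuracy of a probability measure passes to lower smoothness; see also [6]. Dick and Goda [7] proved such a result in Korobov spaces for lattice rules, using the dual lattice. Theorem 3 follows the positivity principle of [5]. Its new content is the treatment of arbitrary points in mixed smoothness, with the sharp logarithm and the sharp allowance for negative weights.

Particular constructions, such as Frolov's rule, are known to adapt to smoothness [8]. Our theorems concern all rules satisfying given bounds, and their optimality is meant in that sense.

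**Notation.** We write $t_+=\max(t,0)$ and $\mathbb T=\mathbb R/\mathbb Z$. The relations $\lesssim$ and $\asymp$ hide constants independent of $n$. The Fourier transform of a measure is $\hat\mu(\xi)=\int e^{-2\pi i\xi\cdot x}d\mu(x)$. We identify $P_n$ with $\sum_iw_i\delta_{X_i}$. Points may be repeated.

## 2 Kernel-based quadrature rules

### 2.1 The worst case error

Let $\mathcal H$ be a separable RKHS with a bounded measurable kernel on a space $\mathcal X$, and let $P$ be a probability distribution on $\mathcal X$. The worst case error of a rule is
$$e_n(P;\mathcal H):=\sup_{\|g\|_{\mathcal H}\le1}|P_ng-Pg|.$$
Quasi Monte Carlo (QMC) rules make it small by choosing the points, with $w_i=1/n$. Bayesian quadrature minimizes it over all real weights at given points.

### 2.2 Examples of RKHSs: Sobolev and Korobov spaces

Let $G=\mathbb T^d$ or $\mathbb R^d$. For $G=\mathbb T^d$, integrals over the frequency $\xi$ are sums over $\mathbb Z^d$. We split $\xi=(\xi_1,\dots,\xi_\ell)$ into $\ell$ blocks of $m$ coordinates, where $(\ell,m)=(1,d)$ or $(d,1)$. Define $W^s$ by the norm
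$$\|f\|_s^2:=\int\omega(\xi)^{2s}|\hat f(\xi)|^2d\xi,\qquad \omega(\xi):=\prod_{i=1}^\ell\max(1,|\xi_i|_\infty).$$

- In the *isotropic case* $(\ell,m)=(1,d)$, this is the Sobolev space of order $s$.
- In the *mixed case* $(\ell,m)=(d,1)$, it is the Korobov space on $\mathbb T^d$, or the Sobolev space of dominating mixed smoothness on $\mathbb R^d$.

For $s>m/2$ the space $W^s$ is an RKHS, and duality gives
$$e_n(P;W^s)=\|P_n-P\|_{-s}.\tag{3}$$
Equivalent norms change only constants, so Matérn kernels and their tensor products are included. Restricting $W^s$ to a set that carries $P$ and the points does not change $e_n$. Our upper bounds therefore also apply on domains, to integrands that extend to $G$ with the stated smoothness.

## 3 Setting and objective of the analysis

For each $n$ we are given weighted points, possibly random, with
$$\mathbb E[e_n(P;\mathcal H)]=O(n^{-b}),\qquad \mathbb E\Big[\sum_{i=1}^nw_i^2\Big]=O(n^{-2c}),\tag{4}$$
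where $b>0$ and $c\le1/2$. These are the hypotheses of [1], except that we also allow $c\le0$. We put
$$u:=1/2-c\ge0,$$
which measures the instability of the weights. The objective is the best rate that (4) implies for an integrand outside $\mathcal H$.

## 4 Analysis 1: Localized RKHS with random points

### 4.1 Assumption on the points

We use the condition of [1], which allows arbitrary dependence between the points.

**Assumption 1.** There are a probability distribution $Q$ and a constant $D$ such that $dP/dQ$ is bounded and, for all $n$ and all $g\in L_2(Q)$,
$$\mathbb E\Big[\frac1n\sum_{i=1}^ng(X_i)^2\Big]\le D^2\|g\|_{L_2(Q)}^2.$$

The inequality holds whenever every $X_i$ has law $Q$. Examples are independent samples, stationary Markov chains and randomly shifted QMC points.

### 4.2 Assumption on the integrand via localized expansions

Let $1/2<a\le\infty$ and $0<\theta\le1$.

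**Assumption 2.** There are countably many functions $\psi_\lambda\in\mathcal H$, numbers $t_\lambda\in(0,1]$ and a constant $C_0$ with the following properties.

(i) For every finitely supported sequence $(\alpha_\lambda)$,
$$\Big\|\sum\alpha_\lambda\psi_\lambda\Big\|_{L_2(Q)}^2\le C_0\sum\alpha_\lambda^2,\qquad \Big\|\sum\alpha_\lambda\psi_\lambda\Big\|_{\mathcal H}^2\le C_0\sum t_\lambda^{-2}\alpha_\lambda^2.$$

(ii) $Q(\psi_\lambda\ne0)\le C_0t_\lambda^{1/a}$ for every $\lambda$.

(iii) The integrand has an expansion $f=\sum\beta_\lambda\psi_\lambda$ in $L_2(Q)$, with $|f|_\theta^2:=\sum t_\lambda^{-2\theta}\beta_\lambda^2<\infty$.

**Example: powers of an RKHS.** Suppose the kernel has the Mercer expansion $\sum_i\mu_i\varphi_i(x)\varphi_i(y)$ with respect to $Q$, where $\mu_1\ge\mu_2\ge\dots>0$. The power $\mathcal H^\theta$ consists of the functions $\sum\beta_i\varphi_i$ with finite squared norm $\sum\mu_i^{-\theta}\beta_i^2$ [9]. Take $\psi_i=\varphi_i$, $t_i=(\mu_i/\mu_1)^{1/2}$ and $a=\infty$. Then Assumption 2 is the assumption $f\in\mathcal H^\theta$ of [1].

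**Example: Sobolev and Korobov spaces.** Fix $r>m/2$. Sufficiently regular Daubechies wavelets, periodized on the torus, form an orthonormal basis $\{\psi_\lambda\}$ of $L_2(\mathbb R^m)$ or $L_2(\mathbb T^m)$. They are continuous and have levels $j=j(\lambda)\ge0$, with the scaling functions at level $0$. We use the following standard facts [10; 11, Section 4.3], in which $\beta_\lambda=\langle f,\psi_\lambda\rangle_{L_2}$.

- **(W1)** The support of $\psi_\lambda$ has measure $O(2^{-mj})$, and $\|\psi_\lambda\|_\infty=O(2^{mj/2})$. At any point, $O(1)$ wavelets of each level are nonzero.
- **(W2)** $\|f\|_s^2\asymp\sum2^{2sj}\beta_\lambda^2$ for $0\le s\le r$.
- **(W3)** If $f$ lies in the Hölder–Zygmund space $\mathcal C^s=B^s_{\infty,\infty}$, $0<s\le r$, then $|\beta_\lambda|\lesssim2^{-j(s+m/2)}\|f\|_{\mathcal C^s}$.

In the mixed case we take tensor products and let $j$ be the sum of the levels. The support bound persists. So does (W2), because a tensor product of Riesz bases is a Riesz basis.

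Now let $\mathcal H=W^r$, and let $Q$ have a bounded Lebesgue density. With $t_\lambda=2^{-rj(\lambda)}$, every $f\in W^s$, $0<s\le r$, satisfies Assumption 2 with
$$a=r/m,\qquad \theta=s/r.$$

### 4.3 Result: Convergence rates with random points

Let $\gamma$ be given by (2), with $\gamma=\gamma_0$ when $a=\infty$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (4) hold, with $b\le a$.*

*(a) We have $\big(\mathbb E|P_nf-Pf|^{2/3}\big)^{3/2}=O(n^{-\gamma})$. In particular, the error is $O(n^{-\gamma})$ in probability.*

*(b) If $\mathbb E[e_n(P;\mathcal H)^2]=O(n^{-2b})$, or if $b+u\le a$, then*
$$\mathbb E|P_nf-Pf|=O(n^{-\gamma}).$$

*(c) Let $a<\infty$ and $\theta\ge1-1/(2a)$, and drop the condition on the weights from (4). Then (a) holds with $b-a(1-\theta)$ in place of $\gamma$, and so does (b) under its second-moment hypothesis.*

*All implied constants are proportional to $|f|_\theta$.*

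**Remark 1.** (a) Part (b) with $a=\infty$ is Theorem 1 of [1]. The condition $b\le a$ can always be met, since Assumption 2 remains true when $a$ is increased.

(b) The improvement is strict exactly when $\theta<1$ and $b+u>a$. For instance, take a rule with the optimal rate $b=r/d$ in a Sobolev space. Then
$$\gamma_0=\frac sd-u\Big(1-\frac sr\Big),\qquad \gamma=\frac sd-u\Big(1-\frac{s}{r-d/2}\Big)_+ .$$
Thus up to $d/2$ derivatives may be missing without any penalty for the weights. If $r\le d$, this covers every $s>d/2$, that is, every $W^s$ that is an RKHS.

(c) Part (c) applies to Bayesian quadrature without regularization. If some weights at the given points satisfy the first bound in (4), then so do the Bayesian weights, and no separation of the points is needed.

### 4.4 Result: Optimality of the rates

**Theorem 2.** *Let $P=Q$ be uniform on $\mathbb T^d$, $\mathcal H=W^r$ and $a=r/m>1/2$. Let $0<b\le a$, with $b<a$ if $\ell\ge2$. Let $c\le1/2$, $0<\theta\le1$ and $s=\theta r$. The following hold for some $\delta>0$ and all large $n$.*

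*(a) There are rules in which every $X_i$ is uniform, and which satisfy both bounds in (4) surely, such that*
$$\sup_{\|f\|_s\le1}\Pr\big(|P_nf-Pf|\ge\delta n^{-\gamma}\big)\ge2/3.\tag{5}$$
*For these rules there is also a single $f\in W^s$ with $\Pr(|P_nf-Pf|\ge\delta n^{-\gamma}/\log n)\ge\delta$.*

*(b) There are rules satisfying Assumption 1 and (4) such that*
$$\sup_{\|f\|_s\le1}\mathbb E|P_nf-Pf|\ge\delta n^{-\gamma_0}.$$

*(c) On another probability space there is an RKHS $\mathcal H$ with uniformly bounded eigenfunctions and $\mu_i\asymp i^{-2a}$, for which the first assertion of (a) holds with $\gamma_0$ and $\mathcal H^\theta$ in place of $\gamma$ and $W^s$.*

**Remark 2.** (a) Part (a) shows that $\gamma$ is optimal. If $\theta<1-1/(2a)$, then $\gamma<0$ for large $u$, so the error can diverge for a fixed integrand. The threshold in Theorem 1(c) is therefore exact.

(b) By part (b), the second-moment hypothesis in Theorem 1(b) cannot be omitted. By Theorem 1(a), any loss without it comes from events of vanishing probability.

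(c) By part (c), eigenvalue decay cannot replace the localization in Assumption 2.

## 5 Analysis 2: Korobov and Sobolev RKHSs with deterministic points

For $c=1/2$, as in QMC, Theorem 2 shows that the exponent $\theta b$ of [1] cannot be raised. We can instead remove the randomness and make the bound uniform over integrands.

**Rates under an assumption on signs.** Let $w^-:=\sum_i(-w_i)_+$ be the total negative weight, and let $N_L:=\binom{L+\ell-1}{\ell-1}$.

**Theorem 3.** *Let $m/2<s\le r$, and let $P$ have a density $p\in L_2(G)$. For all weighted points and all integers $L\ge0$,*
$$e_n(P;W^s)\le C^\ell\Big[2^{(r-s)L}e_n(P;W^r)+2^{-sL}N_L^{1/2}\big(\|p\|_{L_2}+2^{mL/2}w^-\big)\Big],$$
*where $C$ depends only on $r$, $s$ and $m$.*

For $\rho\in(0,1]^d$ and $A\subset\{1,\dots,d\}$, put $\rho_A=\prod_{j\in A}\rho_j$. The weighted Korobov space $W^s_\rho$ is obtained by dividing the $\xi$-th term of the squared Korobov norm by $\rho_{\{j:\xi_j\ne0\}}$.

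**Corollary 1.** *In the setting of Theorem 3, let $\theta=s/r$.*

*(a) If $w^-=0$ and $e_n(P;W^r)\le\varepsilon\le1/2$, then*
$$e_n(P;W^s)\lesssim\varepsilon^\theta\big(\log(1/\varepsilon)\big)^{(\ell-1)(1-\theta)/2}.$$

*(b) If $e_n(P;W^r)=O(n^{-r/m}(\log n)^{(\ell-1)/2})$ and $w^-=O(n^{-1/2})$, then*
$$e_n(P;W^s)=O\big(n^{-s/m}(\log n)^{(\ell-1)/2}\big).$$

*(c) Let $m=1$, let $P$ be uniform on $\mathbb T^d$, and let $\rho,\rho'\in(0,1]^d$. If $w^-=0$ and $e_n(P;W^r_\rho)\le\varepsilon\le1$, then for every $\delta>0$,*
$$e_n(P;W^s_{\rho'})\le\varepsilon^{\theta-\delta}\exp\Big(C_{r,s,\delta}\sum_{j=1}^d\rho_j'\rho_j^{-\theta}\Big).$$

**Remark 3.** (a) For uniform $P$, every $n$-point rule has error $\gtrsim n^{-s}(\log n)^{(d-1)/2}$ in the Korobov space of order $s>1/2$ (Bykovskii; see [8, Chapter 8]). So part (b) says that every nonnegative rule of optimal order remains of optimal order for all lower smoothness above $1/2$. Equal-weight rules of optimal order exist for all integers $r\ge2$ [12]. For such $r$, the power of the logarithm in part (a) cannot be lowered.

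(b) The exponent $1/2$ in the condition on $w^-$ cannot be lowered either; see Appendix C.

(c) Part (c) is independent of the dimension if $\sum_j\rho_j'\rho_j^{-\theta}<\infty$. This condition appears for lattice rules in [7, Corollary 1]. For lower smoothness, it therefore suffices for every nonnegative rule.

**Rates under an assumption on weights or separation.** For Hölder integrands, the exponent (2) also holds for deterministic points. Let $q_n=\min_{i\ne j}\|X_i-X_j\|$. The class $W^s\cap\mathcal C^s$ below contains the integrands of [1, Theorems 2 and 3].

**Theorem 4.** *Consider the isotropic case, with any probability distribution $P$ on $G$ and $r>d/2$. Suppose that $e_n(P;W^r)=O(n^{-b})$, where $0<b\le a=r/d$. Let $f\in W^s\cap\mathcal C^s$, where $0<s\le r$ and $s\ne r-d/2$, and put $\theta=s/r$.*

*(a) If $\sum_i|w_i|=O(n^u)$ with $u\ge0$, then $|P_nf-Pf|=O(n^{-\gamma})$, where $c=1/2-u$ in (2).*

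*(b) If $s>r-d/2$, then $|P_nf-Pf|=O(n^{-b+(r-s)/d})$, with no further assumption.*

*(c) If $s<r-d/2$ and $q_n\gtrsim n^{-v}$ with $v\ge1/d$, then $|P_nf-Pf|=O(n^{-b+1/2+v(r-s-d/2)})$.*

*For $s=r-d/2$, the bounds in (a) and (c) hold with an extra factor $\sqrt{\log n}$.*

**Remark 4.** Part (a) improves the exponent $\gamma_0$ of [2, Corollary 7]. It is optimal on the torus: fix a realization in Theorem 2(a), whose test functions are bounded in $\mathcal C^s$. Under separation, [2, Corollary 9] gives the exponent $\min\{b-v(r-s),vs\}$. Parts (b) and (c) increase it by $(v-1/d)\min(r-s,d/2)$.

## 6 Conclusions

In Sobolev and Korobov spaces, the rate guaranteed under misspecification by the worst case error and the size of the weights is exactly $n^{-\gamma}$. Large weights carry no penalty under mild misspecification. Nonnegative weights give worst case adaptivity without randomization. The improved exponent depends on spatial localization, and it does not hold in every RKHS.

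## References

[1] M. Kanagawa, B. K. Sriperumbudur and K. Fukumizu. Convergence guarantees for kernel-based quadrature rules in misspecified settings. *NIPS*, 2016. arXiv:1605.07254.

[2] M. Kanagawa, B. K. Sriperumbudur and K. Fukumizu. Convergence analysis of deterministic kernel-based quadrature rules in misspecified settings. *Found. Comput. Math.*, 2020. Numbering as in arXiv:1709.00147.

[3] G. Wynne, F.-X. Briol and M. Girolami. Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *J. Mach. Learn. Res.*, 2021.

[4] M. Mahsereci and T. Karvonen. Bayesian quadrature. arXiv:2602.16218, 2026.

[5] L. Brandolini, C. Choirat, L. Colzani, G. Gigante, R. Seri and G. Travaglini. Quadrature rules and distribution of points on manifolds. *Ann. Sc. Norm. Super. Pisa*, 2014. arXiv:1012.5409.

[6] J. S. Brauchart, E. B. Saff, I. H. Sloan and R. S. Womersley. QMC designs: optimal order quasi Monte Carlo integration schemes on the sphere. *Math. Comp.*, 2014.

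[7] J. Dick and T. Goda. Stability of lattice rules and polynomial lattice rules constructed by the component-by-component algorithm. *J. Comput. Appl. Math.*, 2021. Numbering as in arXiv:1912.10651.

[8] D. Dũng, V. Temlyakov and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

[9] I. Steinwart and C. Scovel. Mercer's theorem on general domains: on the interaction between measures, kernels, and RKHSs. *Constr. Approx.*, 2012.

[10] Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

[11] E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

[12] T. Goda, K. Suzuki and T. Yoshiki. Optimal order quasi-Monte Carlo integration in weighted Sobolev spaces of arbitrary smoothness. *IMA J. Numer. Anal.*, 2017.

[13] A. Zygmund. *Trigonometric Series*, Vol. I. Cambridge University Press, 1959.

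[14] H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.

## A Proof of Theorem 1

### A.1 Choice of thresholds

Put $\kappa=1/(2a)$. If $b+u>a$, also put
$$y:=a+\frac{b+u-a}{1-\kappa}>a,\qquad\text{so that}\quad(1-\kappa)y=b+u-\tfrac12 .$$
We define thresholds $\tau_2\le\tau_1$ in three cases. The last column follows from (2) and $1/(2a-1)=\kappa/(1-\kappa)$.

| Case | Condition | $\tau_1$ | $\tau_2$ | $\gamma$ |
|---|---|---|---|---|
| I | $b+u\le a$ | $n^{-b-u}$ | $n^{-b-u}$ | $\theta(b+u)-u$ |
| II | $b+u>a,\ \theta\ge1-\kappa$ | $n^{-a}$ | $0$ | $b-a(1-\theta)$ |
| III | $b+u>a,\ \theta<1-\kappa$ | $n^{-a}$ | $n^{-y}$ | $\theta y-u$ |

**Lemma 1.** *Each of the quantities*
$$n^{-b}\tau_1^{\theta-1},\qquad n^{1/2-b}\sup_{t>0,\ \tau_2\le t<\tau_1}t^{\theta+\kappa-1},\qquad n^u\tau_2^\theta,\qquad\tau_1^\theta$$
*is at most $n^{-\gamma}$, where an empty supremum is zero.*

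*Proof.* In Case I, the first and third equal $n^{-\gamma}$, the second is zero, and the fourth is at most the third.

In Cases II and III we have $\sqrt n\,\tau_1^\kappa=1$, so the first equals $n^{1/2-b}\tau_1^{\theta+\kappa-1}$. The fourth is at most the first, because $b\le a$.

In Case II, the first and second equal $n^{-b+a(1-\theta)}$, and the third is zero.

In Case III, the supremum is attained at $\tau_2$. The second quantity thus dominates the first, and it equals $n^{1/2-b+(1-\kappa)y-\theta y}=n^{u-\theta y}$, as does the third. ∎

### A.2 Proof of Theorem 1

We may assume $|f|_\theta\le1$. It suffices to prove uniform bounds for finite expansions. Indeed, the partial sums of $f$ converge in $L_2(Q)$. By Assumption 1 their integrals converge, and their values at each $X_i$ converge in probability. Fatou's lemma then gives the bounds for $f$.

Split $f=f_1+f_2+f_3$, where the three parts contain the terms with $t_\lambda\ge\tau_1$, with $\tau_2\le t_\lambda<\tau_1$, and with $t_\lambda<\tau_2$. Let $I_\lambda=1$ if $\psi_\lambda(X_i)\ne0$ for some $i$, and $I_\lambda=0$ otherwise. Define the random function
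$$g:=\sum_{\tau_2\le t_\lambda<\tau_1}I_\lambda\beta_\lambda\psi_\lambda .$$
(Keeping only the basis functions that meet a given set is a device familiar from trace theorems.) Since $g(X_i)=f_2(X_i)$ for every $i$,
$$|P_nf-Pf|\le\underbrace{|P_nf_3|}_{(A)}+\underbrace{e_n(P;\mathcal H)\big(\|f_1\|_{\mathcal H}+\|g\|_{\mathcal H}\big)}_{(B)}+\underbrace{|P(f_2-g+f_3)|}_{(C)}.\tag{6}$$

*Term (A).* Assumption 2 gives $\|f_3\|_{L_2(Q)}\lesssim\tau_2^\theta$. By the Cauchy–Schwarz inequality, Assumption 1 and Lemma 1,
$$\mathbb E(A)\le\Big(\mathbb E\sum_iw_i^2\Big)^{1/2}\sqrt n\,D\|f_3\|_{L_2(Q)}\lesssim n^u\tau_2^\theta\le n^{-\gamma}.$$

*Term (C).* For every realization, $f_2-g+f_3$ is a sum of some of the terms $\beta_\lambda\psi_\lambda$ with $t_\lambda<\tau_1$. Its $L_2(Q)$ norm is therefore $O(\tau_1^\theta)$. Since $dP/dQ$ is bounded, $(C)\lesssim n^{-\gamma}$.

*Term (B).* We have $\|f_1\|_{\mathcal H}\lesssim\tau_1^{\theta-1}$, so $\mathbb E[e_n]\,\|f_1\|_{\mathcal H}\lesssim n^{-\gamma}$. Applying Assumption 1 to the indicator of $\{\psi_\lambda\ne0\}$ gives
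$$\mathbb EI_\lambda\le nD^2Q(\psi_\lambda\ne0)\lesssim nt_\lambda^{2\kappa}.$$
Hence, by Lemma 1,
$$\mathbb E\|g\|_{\mathcal H}^2\lesssim n\sum_{\tau_2\le t_\lambda<\tau_1}t_\lambda^{2(\theta+\kappa-1)}\,t_\lambda^{-2\theta}\beta_\lambda^2\le n^{2(b-\gamma)}.$$

Hölder's inequality now gives
$$\mathbb E\big[(e_n\|g\|_{\mathcal H})^{2/3}\big]\le(\mathbb Ee_n)^{2/3}\big(\mathbb E\|g\|_{\mathcal H}^2\big)^{1/3}\lesssim n^{-2\gamma/3}.$$
The other terms of (6) have mean $O(n^{-\gamma})$. Subadditivity and concavity of $t\mapsto t^{2/3}$ prove (a).

Under the second-moment hypothesis, the Cauchy–Schwarz inequality gives $\mathbb E[e_n\|g\|_{\mathcal H}]\lesssim n^{-\gamma}$. If instead $b+u\le a$, then $g=0$. This proves (b).

For (c), use the thresholds of Case II. Then $f_3=0$, so $(A)$ vanishes. The bounds on $(B)$ and $(C)$ use only $b\le a$ and $\theta\ge1-\kappa$, and not the size of the weights. ∎

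## B Proof of Theorem 2

### B.1 Perturbations of a good rule

Let $\mathbf e$ be the first coordinate vector, and fix an integer $h\ge r$. For powers of two $1\le M\le K$, let $\Gamma_M$ be the uniform probability measure on the $M^m$ points $(z/M,0,\dots,0)$, $z\in\{0,\dots,M-1\}^m$. Define
$$\sigma_{M,K}:=\Gamma_M*\big(\tfrac12\delta_0-\tfrac12\delta_{\mathbf e/(2K)}\big)^{*h}.$$
This is a sum of $(h+1)M^m$ point masses, each of modulus at most $M^{-m}$.

**Lemma 2.** *We have $\hat\sigma_{M,K}(K\mathbf e)=1$. For $m/2<s\le r$, uniformly in $M$ and $K$,*
$$\|\sigma_{M,K}\|_{-s}\asymp K^{-s}(K/M)^{m/2}.$$

*Proof.* The Fourier coefficient at $\xi$ is $2^{-h}(1-e^{-\pi i\xi\cdot\mathbf e/K})^h$ if $\xi_1\in M\mathbb Z^m$, and zero otherwise. This gives the first claim. Summing over the other blocks contributes a constant factor, so
$$\|\sigma_{M,K}\|_{-s}^2\asymp\sum_{0\ne z\in M\mathbb Z^m}\Big|\sin\frac{\pi z\cdot\mathbf e}{2K}\Big|^{2h}|z|_\infty^{-2s}.$$
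There are $O((K/M)^m)$ terms with $|z|_\infty\le K$, and each is $O(K^{-2s})$ since $h\ge s$. The remaining terms sum to $O(M^{-2s}(K/M)^{m-2s})$ since $2s>m$. This proves the upper bound.

Conversely, at least $\frac12(K/M)^m$ terms have $|z|_\infty\le K$ and $z\cdot\mathbf e\ge K/2$. Each of them is at least $2^{-h}K^{-2s}$. ∎

Suppose $(h+1)M^m\le n/2$. Split each mass of $B\sigma_{M,K}$ into $\lfloor n/(2(h+1)M^m)\rfloor$ equal parts. This represents $B\sigma_{M,K}$ by at most $n/2$ weighted points with
$$\sum_iw_i^2\lesssim B^2/n.\tag{7}$$

We also fix an equal-weight rule $\nu_0$ with $\|\nu_0-P\|_{-r}=O(n^{-b})$, whose number of points is at most $n/2$ and of order $n$. In the isotropic case, a regular grid works by (3). In the mixed case, for every $b<r$ and prime $N$ there is an $N$-point lattice rule with error $O(N^{-b})$; see [7, Proposition 1]. In all constructions, unused points are uniform and have weight zero.

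### B.2 Proof of Theorem 2

**(a)** In the three cases of Appendix A.1, choose $M$, $K$ and $B$ as follows. For large $n$ this is possible with $M\le K$ and $(h+1)M^m\le n/2$.

| Case | $M$ | $K$ | $B$ |
|---|---|---|---|
| I | $\asymp n^{(b+u)/r}$ | $M$ | $n^u$ |
| II | $\asymp n^{1/m}$ | $M$ | $n^{a-b}$ |
| III | $\asymp n^{1/m}$ | $\asymp n^{y/r}$ | $n^u$ |

In every case,
$$B\le n^u,\qquad BK^{-r}(K/M)^{m/2}\asymp n^{-b},\qquad BK^{-s}\asymp n^{-\gamma}.$$
In Case III the middle relation follows from $u-y+\kappa y-1/2=-b$.

Let $\nu=\nu_0\pm B\sigma_{M,K}$, with the sign chosen so that $|\hat\nu(K\mathbf e)|\ge B$. Let $P_n$ be the translate of $\nu$ by a uniform $U\in\mathbb T^d$. Every point is then uniform. Translation preserves (3), so Lemma 2 and (7) give both bounds in (4) surely.

The function $f_n(x)=K^{-s}\cos(2\pi Kx\cdot\mathbf e)$ has $\|f_n\|_s\le1$ and $Pf_n=0$. For some phase $\phi$,
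$$|P_nf_n|=K^{-s}|\hat\nu(K\mathbf e)|\,|\cos(2\pi KU\cdot\mathbf e+\phi)|.$$
The last factor is at least $1/2$ with probability $2/3$. This proves (5).

For a single integrand, take
$$f(x)=\sum_{j\ge0}(j+1)^{-1}2^{-js}\cos(2\pi2^jx\cdot\mathbf e)\in W^s.$$
Its error $Z$ is a trigonometric series in $U\cdot\mathbf e$ with frequencies $2^j$. The frequency $K$ alone gives $(\mathbb EZ^2)^{1/2}\gtrsim n^{-\gamma}/\log n$. Such lacunary series satisfy $\mathbb EZ^4\le C(\mathbb EZ^2)^2$ with an absolute constant [13, Chapter V, Theorem 8.20]. The Paley–Zygmund inequality applied to $Z^2$ finishes the proof of (a).

**(b)** If $b+u\le a$, then $\gamma=\gamma_0$ and (a) applies. Otherwise take $M\asymp n^{1/m}$ as above, and put
$$K\asymp n^{(b+u)/r},\qquad p_n:=(M/K)^m\to0,\qquad B:=n^up_n^{-1/2}.$$
Start with a uniformly translated copy of $\nu_0$. With probability $p_n$, add $\pm B\sigma_{M,K}$ translated by $V$. Here the sign is fair, $V$ is uniform on $[0,1/(16K)]^m\times\mathbb T^{d-m}$, and all these choices are independent.

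Given that they are added, the new points have an average law with density at most $(16K/M)^m=16^m/p_n$. So Assumption 1 holds with $D^2=1+16^m$. Lemma 2 and (7) give (4):
$$\mathbb Ee_n\lesssim n^{-b}+p_nBK^{-r}p_n^{-1/2}\asymp n^{-b},\qquad \mathbb E\sum_iw_i^2\lesssim\frac{1+p_nB^2}{n}\asymp n^{-2c}.$$

Let $\chi$ be smooth, supported in $(-1/8,1/8)^m$, and equal to $1$ on $[-1/16,1/16]^m$. With $x_1$ the first block of $x$, define
$$f_n(x):=p_n^{-1/2}K^{-s}\sum_{z\in\mathbb Z^m}\chi\big(K(x_1-z/M)\big).$$
The bumps have disjoint supports, so $\|f_n\|_j\lesssim K^{j-s}$ for integers $j\ge0$. By Hölder's inequality, $t\mapsto\log\|f_n\|_t$ is convex. Hence $\|f_n\|_s\lesssim1$.

The translated masses lie at $(z/M,0,\dots,0)+V+i\mathbf e/(2K)$, $0\le i\le h$. Since $K/M\to\infty$, for large $n$ only those with $i=0$ meet the support of $f_n$. They lie where $\chi=1$ and have total mass $2^{-h}$. Averaging over the sign gives
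$$\mathbb E|P_nf_n-Pf_n|\ge p_nB\,2^{-h}p_n^{-1/2}K^{-s}\asymp n^{u-\theta(b+u)}=n^{-\gamma_0}.$$

**(c)** Let $\mathcal X=\mathbb T\times\{-1,1\}^{\mathbb N}$ with the uniform distribution. Let $k_a$ be the kernel of $W^a(\mathbb T)$, and put
$$k\big((x,z),(x',z')\big)=k_a(x,x')+\sum_{j\ge1}4^{-j}z_jz_j'.$$
The eigenfunctions are the trigonometric functions of $x$ and the coordinates $z_j$. The latter add only $O(\log(1/t))$ eigenvalues above a small level $t$, so $\mu_i\asymp i^{-2a}$.

Let $(U,Z)$ be uniform and $N=\lfloor n/4\rfloor$. Give weight $1/(2N)$ to each point $(U+i/N,\pm Z)$, $1\le i\le N$. This rule integrates every $z_j$ exactly and has worst case error $O(n^{-a})$.

Choose $j$ with $2^j\asymp n^{b+u}$, and obtain $Z'$ from $Z$ by flipping coordinate $j$. Add the measure $\frac12n^u(\delta_{(U,Z)}-\delta_{(U,Z')})$, splitting each mass into $N$ equal parts. This measure vanishes on all eigenfunctions except $z_j$, where its value is $\pm n^u$. Its dual norm is thus $n^u2^{-j}\asymp n^{-b}$, and both bounds in (4) hold surely.

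The function $2^{-j\theta}z_j$ has norm $1$ in $\mathcal H^\theta$. Its error has modulus $n^u2^{-j\theta}\asymp n^{-\gamma_0}$. ∎

## C Proof of Theorem 3

### C.1 A doubling inequality

For $\mathbf j\in\mathbb N_0^\ell$, write $|\mathbf j|=\sum_ij_i$ and
$$R_{\mathbf j}:=\{\xi:|\xi_i|_\infty\le2^{j_i}\text{ for all }i\},\qquad S_\mu(\mathbf j):=\int_{R_{\mathbf j}}|\hat\mu|^2d\xi .$$
The next lemma is Wiener's classical argument for positive definite functions; compare [14, Chapter 7].

**Lemma 3.** *If $\mu$ is a finite nonnegative measure on $G$, then for all $\mathbf j,\mathbf h\in\mathbb N_0^\ell$,*
$$S_\mu(\mathbf j+\mathbf h)\le6^d\,2^{m|\mathbf h|}S_\mu(\mathbf j).$$

*Proof.* Let $T(\xi)=\prod_{i,l}(1-2^{-j_i}|\xi_{i,l}|)_+$, where $\xi_{i,l}$ are the coordinates of block $i$. Its inverse Fourier transform $F$ is a product of Fejér kernels, so $F\ge0$. For every frequency $\zeta$,
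$$\int T(\xi-\zeta)|\hat\mu(\xi)|^2d\xi=\iint e^{2\pi i\zeta\cdot(x-x')}F(x-x')\,d\mu(x)\,d\mu(x').$$
The modulus of the right side is at most its value at $\zeta=0$, which is at most $S_\mu(\mathbf j)$.

We have $T\ge2^{-d}$ on the box $\{|\xi_i|_\infty\le2^{j_i-1}\text{ for all }i\}$. The set $R_{\mathbf j+\mathbf h}$ is covered by $\prod_i(2^{h_i+1}+1)^m\le3^d2^{m|\mathbf h|}$ translates of this box, centred at points of $\prod_i2^{j_i}\mathbb Z^m$. Summing over the centres proves the lemma. ∎

### C.2 Proof of Theorem 3

Here $C$ depends only on $r,s,m$ and may change from line to line. The number of $\mathbf j$ with $|\mathbf j|=h$ is $N_h$, and
$$\sum_{h\ge0}N_hz^h=(1-z)^{-\ell}\qquad(0<z<1).\tag{8}$$

Write $\eta:=P_n-P=\nu-\mu$. Here $\nu=\sum_i(w_i)_+\delta_{X_i}$ and $\mu=P+\sum_i(-w_i)_+\delta_{X_i}$ are nonnegative. Put $E=\|p\|_{L_2}^2+2^{mL}(w^-)^2$. For $|\mathbf j|=L$, the set $R_{\mathbf j}$ has measure at most $3^d2^{mL}$, so Plancherel's theorem gives $S_\mu(\mathbf j)\le C^\ell E$.

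We have $S_\eta\le2S_\nu+2S_\mu$ and $S_\nu\le2S_\eta+2S_\mu$. Applying Lemma 3 to $\nu$ and $\mu$ therefore yields
$$S_\eta(\mathbf j+\mathbf h)\le C^\ell2^{m|\mathbf h|}\big(S_\eta(\mathbf j)+E\big)\qquad(|\mathbf j|=L).\tag{9}$$

Let $\mathbf j(\xi)$ be the coordinatewise smallest $\mathbf j$ with $\xi\in R_{\mathbf j}$, and put $J(\xi)=|\mathbf j(\xi)|$. Then
$$2^{J(\xi)-\ell}\le\omega(\xi)\le2^{J(\xi)}.$$
A frequency with $J(\xi)\le L$ lies in exactly $N_{L-J(\xi)}$ boxes $R_{\mathbf j}$ with $|\mathbf j|=L$, and other frequencies lie in none. By (8), $N_h\le C^\ell2^{2rh}$. Hence
$$\sum_{|\mathbf j|=L}S_\eta(\mathbf j)\le C^\ell2^{2rL}\|\eta\|_{-r}^2.\tag{10}$$
Summing over the boxes before estimating is what avoids an extra logarithmic factor.

The frequencies with $J(\xi)\le L$ contribute at most $2^{2(r-s)L}\|\eta\|_{-r}^2$ to $\|\eta\|_{-s}^2$. A frequency with $J(\xi)=L+h$ lies in some $R_{\mathbf j+\mathbf h}$ with $|\mathbf j|=L$ and $|\mathbf h|=h$. By (9) and (10), the frequencies with $J(\xi)>L$ contribute at most
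$$C^\ell\sum_{h\ge1}2^{-2s(L+h)}N_h2^{mh}\big(2^{2rL}\|\eta\|_{-r}^2+N_LE\big).$$
Since $2s>m$, (8) gives $\sum_hN_h2^{(m-2s)h}\le C^\ell$. Adding the two contributions and using (3) proves the theorem. ∎

### C.3 Proofs of Corollary 1 and Remark 3(b)

Note that $N_L\le(L+1)^{\ell-1}$. For (a), apply Theorem 3 with $2^{rL}\asymp\varepsilon^{-1}(\log(1/\varepsilon))^{(\ell-1)/2}$. For (b), apply it with $2^{mL}\asymp n$.

For (c), project the rule onto the coordinates in a nonempty set $A$. Since $\rho_j\le1$, its error in the unweighted space $W^r(\mathbb T^A)$ is at most $\varepsilon_A:=\varepsilon\rho_A^{-1/2}$. We claim that its error in $W^s(\mathbb T^A)$ is at most $C^{|A|}\varepsilon_A^\theta\varepsilon^{-\delta}$, where $C=C(r,s,\delta)$.

If $\varepsilon_A\le1$, take the largest $L$ with $2^{rL}\le1/\varepsilon_A$. By (8), $N_L\le C^{|A|}2^{2r\delta L}\le C^{|A|}\varepsilon^{-2\delta}$, so Theorem 3 gives the claim. If $\varepsilon_A>1$, use $\sum_iw_i\le1+\varepsilon\le2$. Then $|\hat\eta|\le3$, and (3) bounds the error by $C^{|A|}$.

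The frequency $\xi=0$ contributes at most $\varepsilon^2$ to the squared error. Summing over $A$ gives
$$e_n(P;W^s_{\rho'})^2\le\varepsilon^{2(\theta-\delta)}\prod_{j=1}^d\big(1+C^2\rho_j'\rho_j^{-\theta}\big),$$
which implies (c).

For Remark 3(b), let $P$ be uniform on $\mathbb T^d$, $m/2<s<r$, $a=r/m$ and $0\le v<1/2$. Take a nonnegative rule with at most $n/2$ points that satisfies the hypothesis of Corollary 1(b). Add $n^{-v}\sigma_{1,K}$, where $K^m\asymp n^{(a-v)/(a-1/2)}$. Then $w^-\le n^{-v}$.

By Lemma 2, the added measure has dual norm $\asymp n^{-a}$ on $W^r$, so the hypothesis on $e_n(P;W^r)$ still holds. Its dual norm on $W^s$ is $\asymp n^{-a}K^{r-s}$. This exceeds $n^{-s/m}$ by a power of $n$, so the conclusion of Corollary 1(b) fails. ∎

## D Proof of Theorem 4

Expand $f$ in wavelets, with $t_\lambda=2^{-rj(\lambda)}$ and $\kappa=d/(2r)$. By (W1) and (W3),
$$\sup_x\sum_{t_\lambda<\tau}|\beta_\lambda\psi_\lambda(x)|\lesssim\tau^\theta\qquad(0<\tau\le1).\tag{11}$$
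In particular, the series converges to $f$ at every point. Define $f_1,f_2,f_3$ and $g$ as in Appendix A.2.

By (W2), $\|f_1\|_r\lesssim\tau_1^{\theta-1}$. By (W1), only $O(n)$ wavelets of each level have $I_\lambda=1$. Thus (W2) and (W3) give
$$\|g\|_r^2\lesssim n\sum_{j:\ \tau_2\le2^{-rj}<\tau_1}2^{2j(r-s-d/2)}\lesssim n\sup_{t>0,\ \tau_2\le t<\tau_1}t^{2(\theta+\kappa-1)}.\tag{12}$$
The last step sums a geometric series and uses $s\ne r-d/2$. The right side is finite for all thresholds used below, so (6) applies. Also $(C)\lesssim\tau_1^\theta$ by (11).

**(a)** Use the thresholds of Appendix A.1. By (11),
$$(A)\le\|f_3\|_\infty\sum_i|w_i|\lesssim n^u\tau_2^\theta .$$
Lemma 1 now bounds every term of (6) by $O(n^{-\gamma})$.

**(b)** Use the thresholds of Case II. Then $(A)=0$, and the other terms are $O(n^{-b+a(1-\theta)})$.

**(c)** Choose $q\asymp n^{-v}$ with $q\le\min(q_n,n^{-1/d})$. Take $\tau_1=n^{-a}$ and $\tau_2=q^r$. Put
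$$\Delta:=n^{1/2-b}q^{s+d/2-r},$$
which is the asserted rate. By (12), $n^{-b}\|g\|_r\lesssim\Delta$. Moreover
$$\tau_1^\theta\le n^{-b}\tau_1^{\theta-1}=n^{1/2-b}\tau_1^{\theta+\kappa-1}\le\Delta,$$
so $(B)+(C)\lesssim\Delta$.

For $(A)$ we use the standard interpolant made of disjoint bumps. Let $\chi$ be smooth and supported in the open ball of radius $1/2$, with $\chi(0)=1$. The function
$$\tilde g(x):=\sum_{i=1}^nf_3(X_i)\,\chi\big((x-X_i)/q\big)$$
agrees with $f_3$ at the points. By (11), $\|\tilde g\|_\infty\lesssim q^s$, and $\|\tilde g\|_j\lesssim\sqrt n\,q^{s+d/2-j}$ for integers $j\ge0$. Log-convexity of the norms extends the last bound to $j=r$. Therefore
$$(A)=|P_n\tilde g|\le e_n(P;W^r)\|\tilde g\|_r+\|\tilde g\|_\infty\lesssim\Delta+q^s\lesssim\Delta,$$
because $q^s\le\tau_1^\theta\le\Delta$.

Finally, let $s=r-d/2$. In (a), when $b+u>a$, use the thresholds of Case III. Lemma 1 remains valid for them, since $\theta y-u=b-1/2=\gamma$. In both (a) and (c), the sum in (12) then has $O(\log n)$ equal terms, which gives the factor $\sqrt{\log n}$. ∎
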